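# When Do Contractive Dynamics Create Modes? A Sharp $n^{-1/6}$ Threshold for Uncertainty Propagation under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly a nonlinear system must contract for its predicted state density to remain unimodal. We consider $L$-Lipschitz dynamics in $\mathbb R^n$ with a known initial state and additive standard Gaussian noise. We show that the critical Lipschitz constant, taken over all such systems and all horizons, is asymptotic to $(16/(\pi^2n))^{1/6}$ as $n\to\infty$. Beyond this threshold, the worst case is governed by $R=\frac\pi4L^3\sqrt n$. As $L\to0$ and $R\to\infty$, the largest distance between a mode and the mean is asymptotic to $R$, the largest index of a critical point is asymptotic to $R^2$, and the largest number of unit-separated modes is $\exp(\Theta(R^2\log R))$. The upper bounds use only a logarithmic Sobolev inequality. Consequently, the heat flow makes every measure with log-Sobolev constant one unimodal at variance $(1+o(1))(\pi^2n/16)^{1/3}$, and this constant is optimal.

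## I. INTRODUCTION

Predictive control under uncertainty requires a tractable description of the future state distribution. Gaussian mixtures are a common choice because they can represent several modes. In the stochastic nonlinear Model Predictive Control (MPC) scheme of Prattis, Laurenti and Dabiri [1], which builds on [2], the modes also organize the computation. They are located by mean shift [3], each receives a grid and a share of the discretization budget, and their number is frozen during optimization. That work obtains its Wasserstein guarantees from a Lipschitz assumption on the dynamics. What the same assumption implies about the modes is the subject of this paper.

Existing results do not answer this question. Work on the modes of finite mixtures [4]–[6] counts them in terms of the number of components, which grows as the discretization is refined. Other criteria restrict the measure $\mu$ to which the noise is added. Its convolution with a standard Gaussian is log-concave if $\mu$ is supported in a unit ball [7], and unimodal if the support has diameter below two [8]. Brigati and Pedrotti [9] prove log-concavity, for sufficiently large noise, when $\mu$ is a log-Lipschitz perturbation of a strongly log-concave measure. They also show that fast tail decay does not suffice. However, an $L$-Lipschitz image of a Gaussian can be singular and unbounded. Even if it were confined to a ball of radius $L\sqrt n$, the support criteria would require $L=O(n^{-1/2})$.

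We show that the correct scale is $n^{-1/6}$, and we determine the constant. The key estimate is that an exponential tilt of a log-Sobolev measure moves its mean *perpendicularly* to the tilt by at most $\pi/4$ times the usual bound. A saturation with a state-dependent level attains this factor. Our contributions are:

- the sharp asymptotic threshold $nL^6=16/\pi^2$ for the creation of modes under Gaussian noise, uniformly in the horizon, together with an explicit sufficient condition for unimodality in every dimension,
- for small $L$ and large $nL^6$, sharp asymptotics for the displacement of modes and the index of critical points, and the logarithm of the number of separated modes up to a constant factor,
- the asymptotically optimal time at which the heat flow makes log-Sobolev measures unimodal, and a condition under which the state inherits the number of modes of a mixture disturbance.

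## II. PRELIMINARIES

We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$ and $\phi$ for its density. The symbols $W_2$, $\mathrm{KL}$ and $\mathrm I(\cdot\,;\cdot)$ denote the Wasserstein distance, relative entropy and mutual information. We set $\|h\|_\nu=(\mathbb E_\nu|h|^2)^{1/2}$ and omit $\nu$ for random variables. As in [1], a *mode* is a critical point with negative definite Hessian. The *index* of a critical point is the number of nonnegative eigenvalues of its Hessian. A density is *unimodal* if it has exactly one critical point and this point is a mode.

A probability measure $\mu$ satisfies the logarithmic Sobolev inequality $\mathrm{LSI}(\kappa)$ if
$$\mathrm{KL}(\nu\,|\,\mu)\le\tfrac\kappa2\|\nabla\psi\|_\nu^2$$
for all probability measures $\nu\propto e^\psi\mu$ with $\psi$ locally Lipschitz. Here $|\nabla\psi|$ is the local Lipschitz constant.

We use the following standard facts [10]. The measure $\gamma_n$ satisfies $\mathrm{LSI}(1)$. Products preserve $\mathrm{LSI}(\kappa)$, and an $\ell$-Lipschitz image satisfies $\mathrm{LSI}(\ell^2\kappa)$. Under $\mathrm{LSI}(\kappa)$, real 1-Lipschitz functions have all exponential moments and variance at most $\kappa$. The Otto–Villani theorem [11], [12] gives
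$$W_2^2(\nu,\mu)\le2\kappa\,\mathrm{KL}(\nu\,|\,\mu)\quad\text{for all }\nu,\tag{1}$$
and therefore
$$W_2(\nu,\mu)\le\kappa\|\nabla\psi\|_\nu\quad\text{for }\nu\propto e^\psi\mu.\tag{2}$$

## III. PROBLEM FORMULATION

We consider the prediction model
$$x_{k+1}=f_k(x_k)+\eta_k,\qquad x_k\in\mathbb R^n,\tag{3}$$
where $x_0$ is the measured state and $f_k$ is the closed-loop map for the policy parameters chosen at step $k$.

**Assumption 1.** The state $x_0$ is deterministic, the $\eta_k$ are independent with law $\gamma_n$, and every $f_k$ is $L$-Lipschitz with $L<1$.

**Remark 1.** Noise $\mathcal N(0,\Sigma_\eta)$ with $\Sigma_\eta\succ0$ reduces to this case if distances and $L$ are measured in the norm $|\Sigma_\eta^{-1/2}x|$. Affine maps keep the state Gaussian, so any additional mode is due to nonlinearity. Mixture disturbances are treated in Section VI.

Let $\mathcal D(n,L)$ be the set of densities of $x_k$, over all $k\ge1$ and all systems satisfying Assumption 1.

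**Problem 1 (Mode creation).** Find the supremum $L_n^*$ of those $L$ for which every density in $\mathcal D(n,L)$ is unimodal. Further, find the suprema over $\mathcal D(n,L)$ of:

- the index of a critical point, denoted by $\mathrm{Ind}(n,L)$,
- the distance from a mode to the mean, denoted by $\mathrm{Dist}(n,L)$,
- the size of a set of modes with mutual distances at least one, denoted by $\mathrm{Num}(n,L)$.

The answers will be expressed through
$$R=\tfrac\pi4L^3\sqrt n.$$

## IV. FORMAL BOUNDS ON THE CRITICAL POINTS

### A. Reduction to log-Sobolev measures

The law of $x_k$ is $\mu*\gamma_n$, where $\mu$ is the law of $f_{k-1}(x_{k-1})$. Changing the past disturbances changes this vector by at most $\sum_{i=1}^{k-1}L^i|\Delta\eta_{k-1-i}|$. By Cauchy–Schwarz, $\mu$ is thus a Lipschitz image of a standard Gaussian and satisfies $\mathrm{LSI}(\kappa)$ with
$$\kappa=L^2/(1-L^2).\tag{4}$$

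In the rest of this section, $\mu$ is *any* measure on $\mathbb R^n$ satisfying $\mathrm{LSI}(\kappa)$, translated to have mean zero. Define
$$p=\mu*\phi,\qquad \nu_y(dx)\propto e^{-|x-y|^2/2}\mu(dx),\qquad R_\kappa=\tfrac\pi4\kappa^{3/2}\sqrt n.$$
With the mean-shift map $T(y)=\mathbb E_{\nu_y}x$, differentiation gives
$$\nabla\log p(y)=T(y)-y,\qquad\nabla^2\log p(y)=\mathrm{Cov}(\nu_y)-\mathrm{Id}.\tag{5}$$

If every critical point of $p$ is a mode, then $p$ is unimodal. Indeed, $p$ is positive and vanishes at infinity, so each gradient-ascent trajectory is bounded and accumulates at a critical point. That point is asymptotically stable, so the trajectory converges to it. The basins of attraction are disjoint open sets covering the connected space $\mathbb R^n$, so there is only one.

Our first bound controls the covariance through a Wasserstein distance, an idea taken from [9]. At a critical point, the estimate closes on itself.

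**Proposition 1 (Explicit unimodality certificate).** *If $\kappa<1$, every critical point $y$ of $p$ satisfies*
$$|y|\le W_2(\nu_y,\mu)\le\frac{\kappa^{3/2}\sqrt n}{1-\kappa}.\tag{6}$$
*Moreover, $p$ is unimodal if*
$$\sqrt\kappa+\frac{\kappa^{3/2}\sqrt n}{1-\kappa}<1.\tag{7}$$

*Proof.* Let $W=W_2(\nu_y,\mu)$. Since $y$ is the mean of $\nu_y$, we have $|y|\le W$. For the same reason, (2) gives
$$W\le\kappa\|x-y\|_{\nu_y}\le\kappa\|x\|_{\nu_y}\le\kappa(\sqrt{\kappa n}+W),$$
which proves (6). For a unit vector $v$, we have $\|v\cdot x\|_{\nu_y}\le\sqrt\kappa+W$. Under (7), every critical point is therefore a mode by (5). ∎

For $\kappa\le1/4$, the right-hand side of (6) is at most $2R_\kappa$.

### B. The sharp constant

Proposition 1 has the correct exponent, but not the correct constant. The following lemma supplies the missing factor. Like the argument of [11], its proof follows a gradient flow and compares length with entropy.

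**Lemma 1 (Transverse response).** *Let $\Phi:\mathbb R^n\to\mathbb R^2$ be 1-Lipschitz with $\mathbb E_\mu\Phi=0$, and let $\Lambda(\theta)=\log\mathbb E_\mu e^{\theta\cdot\Phi}$. For $a,b\ge0$,*
$$\Lambda(a,b)-\Lambda(a,0)\le\tfrac\pi4\kappa ab+\tfrac12\kappa b^2.\tag{8}$$

*Proof.* The function $\Lambda$ is smooth and convex, with $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$. The LSI gives
$$\theta\cdot\nabla\Lambda(\theta)-\Lambda(\theta)\le\tfrac\kappa2|\theta|^2.\tag{9}$$
We use only these properties, which are invariant under rotations. Adding $\varepsilon|\theta|^2/2$ to $\Lambda$ replaces $\kappa$ by $\kappa+\varepsilon$, so by a limiting argument we may assume strong convexity. Dividing by $\kappa$, we may also assume $\kappa=1$.

The Legendre transform $J=\Lambda^*$ is then smooth on $\mathbb R^2$, vanishes only at zero, and satisfies $2J\le|\nabla J|^2$ by (9). Hence $U=\sqrt{2J}$ satisfies $|\nabla U|\ge1$ away from zero.

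Fix $\lambda>0$, and put $z_1=\nabla\Lambda(\lambda,0)$ and $s_1=U(z_1)\le\lambda$. Solve $z'=\nabla U/|\nabla U|^2$ backward from $z(s_1)=z_1$. Then $U(z(s))=s$ and $|z'|\le1$, so the solution extends to $z(0)=0$. In particular, $|z_1|\le\lambda$.

Write $z=(\alpha,\beta)$. Since $\nabla J(z_1)=(\lambda,0)$, convexity gives
$$\tfrac12s^2\ge\tfrac12s_1^2+\lambda\big(\alpha(s)-\alpha(s_1)\big).$$
Consequently, for every $A>\lambda$ and $s\in[0,s_1]$,
$$\int_s^{s_1}\big(\alpha'(t)-t/A\big)\,dt\ge0.$$
Let $c(t)=t/\sqrt{A^2-t^2}$. Multiplying by $c'(s)\ge0$ and integrating in $s$ yields $\int_0^{s_1}c\,(\alpha'-t/A)\,dt\ge0$. Also, $|\beta'|+c\alpha'\le\sqrt{1+c^2}$ by Cauchy–Schwarz. Therefore
$$|\beta(s_1)|\le\int_0^{s_1}\Big(\sqrt{1+c^2}-\frac{ct}A\Big)dt=\int_0^{s_1}\sqrt{1-t^2/A^2}\,dt\le\frac{\pi A}4.$$

Let $A\downarrow\lambda$. By rotation, the components of $\nabla\Lambda(\theta)$ parallel and perpendicular to $\theta$ have size at most $|\theta|$ and $\frac\pi4|\theta|$, respectively. Thus $\partial_2\Lambda(a,b)\le b+\frac\pi4a$, and integration in $b$ proves (8). ∎

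**Proposition 2 (Effective radius).** *Let $\kappa\le1/4$. For every $y\in\mathbb R^n$ and every orthogonal projection $P$ of rank $j\ge1$,*
$$\|Px\|_{\nu_y}\le R_\kappa+2\sqrt\kappa\,\big(R_\kappa+|y|+2\sqrt j\big).\tag{10}$$

*Proof.* Put $r(x)=|(\mathrm{Id}-P)(x-y)|$ and $h(x)=|Px|$. Their means under $\mu$ satisfy $\bar r\le\sqrt{\kappa n}+|y|$ and $\bar h\le\sqrt{\kappa j}$. Since $r$ and $h$ depend on orthogonal components of $x$, the map $\Phi=(\bar r-r,\,h-\bar h)$ is 1-Lipschitz.

Let $\tilde\nu\propto e^{-\bar r\,r}\mu$ and $h_0=\bar h+\frac\pi4\kappa\bar r$. Lemma 1 with $a=\bar r$ and Chernoff's bound give
$$\tilde\nu(h>h_0+t)\le e^{-t^2/(2\kappa)},\qquad t\ge0.\tag{11}$$

Next, $\nu_y\propto e^{-D^2/2}\tilde\nu$, where
$$D=\big((r-\bar r)^2+|P(x-y)|^2\big)^{1/2}.$$
The function $D$ is 1-Lipschitz, and $\|D\|_\mu^2\le2\kappa j+|y|^2$. Since $W_2(\tilde\nu,\mu)\le\kappa\bar r$ by (2),
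$$\|D\|_{\tilde\nu}\le\Delta:=\sqrt{2\kappa j}+|y|+\kappa\bar r.$$
Jensen's inequality for the normalizing constant now gives $d\nu_y/d\tilde\nu\le e^{\Delta^2/2}$. Together with (11), this implies
$$\mathbb E_{\nu_y}(h-h_0)_+^2\le\int_0^\infty\min\{1,e^{\Delta^2/2-s/(2\kappa)}\}\,ds=\kappa(\Delta^2+2).$$
Hence $\|h\|_{\nu_y}\le h_0+\sqrt\kappa(\Delta+\sqrt2)$. Using $\kappa\bar r\le\frac4\pi R_\kappa+\kappa|y|$, this is at most
$$R_\kappa+\sqrt\kappa\Big[\tfrac4\pi R_\kappa+\big(1+\kappa+\tfrac\pi4\sqrt\kappa\big)|y|+\big(1+\sqrt2+\sqrt{2\kappa}\big)\sqrt j\Big].$$
For $\kappa\le1/4$, (10) follows. ∎

Now let $y$ be critical, so that $|y|\le2R_\kappa$. Projecting onto a line containing $y$ gives
$$|y|\le(1+6\sqrt\kappa)R_\kappa+4\sqrt\kappa.\tag{12}$$
If $y$ has index $j\ge1$, let $P$ project onto the corresponding eigenvectors. Then $j\le\|Px\|_{\nu_y}^2$ by (5). For $\kappa<1/16$ we obtain
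$$\sqrt j\le\frac{1+6\sqrt\kappa}{1-4\sqrt\kappa}\,R_\kappa.\tag{13}$$

### C. Counting separated critical points

A volume estimate based on (12) would give an exponent of order $n\log R_\kappa$. We replace $n$ by $R_\kappa^2$ using an information-theoretic variant of Sudakov's minoration.

**Proposition 3 (Packing bound).** *There is a universal constant $C$ such that, for $\kappa\le2^{-10}$ and $R_\kappa\ge1$, any set of critical points with mutual distances at least one has at most $\exp(CR_\kappa^2\log(2R_\kappa))$ elements.*

*Proof.* We first show that if critical points $y_1,\dots,y_N$ have mutual distances in $[\varrho,4\varrho]$ for some $\varrho>0$, then
$$\log N\le C_1R_\kappa^2\tag{14}$$
with $C_1$ universal.

Let $Y$ be uniform on these points, and let $X$ have conditional law $\nu_Y$. Since $T(y_i)=y_i$,
$$\mathrm{KL}(\nu_{y_i}|\nu_{y_l})+\mathrm{KL}(\nu_{y_l}|\nu_{y_i})=|y_i-y_l|^2.$$
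Averaging and using convexity of $\mathrm{KL}$ gives $\mathrm I(Y;X)\le8\varrho^2$.

By (6) and convexity of $W_2^2$, we can couple $X$ with $X_0\sim\mu$ so that $E=X-X_0$ satisfies $\|E\|\le2R_\kappa$. We take $X_0$ conditionally independent of $Y$ given $X$. Set
$$M=\mathbb E[E\,|\,Y]=Y-\mathbb E[X_0\,|\,Y].$$
Applying (1) to the conditional laws of $X_0$, and then data processing [13], yields
$$\|Y-M\|^2\le2\kappa\,\mathrm I(Y;X_0)\le\varrho^2/64.$$

Consider the observation $O=M+s\xi$, where $\xi\sim\gamma_n$ is independent and $s=\varrho/(512R_\kappa)$. Let $\hat M=\mathbb E[M\,|\,O]$. Using fresh randomness, draw $Y'$ from the law of $Y$ given $O$, and then draw $E'$ from the law of $E$ given $Y=Y'$. Then $(Y',E')$ has the law of $(Y,E)$, and $\mathbb E[E'\,|\,\xi,O]=\hat M$. Moreover,
$$\mathrm I(\xi;E')\le\mathrm I(Y';E')\le8\varrho^2.$$
The error $M-\hat M$ is orthogonal to functions of $O$, and $\mathbb E[\xi\cdot M]=0$. Using also (1) for $\gamma_n$, we get
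$$\begin{aligned}\|M-\hat M\|^2&=s\,\mathbb E[\xi\cdot\hat M]=s\,\mathbb E[\xi\cdot E']\\&\le s\,\|E'\|\,\big\|\mathbb E[\xi\,|\,E']\big\|\le2sR_\kappa\sqrt{2\,\mathrm I(\xi;E')}\le\varrho^2/64.\end{aligned}$$

Thus $\|Y-\hat M\|\le\varrho/4$, so the point $y_i$ nearest to $\hat M$ equals $Y$ with probability at least $3/4$. Fano's inequality [13] gives
$$\tfrac34\log N-\log2\le\mathrm I(Y;O)\le\frac{\|M-y_1\|^2}{2s^2}\le\frac{25\varrho^2}{2s^2},$$
which proves (14).

By (14), applied to a maximal $\varrho$-separated subset, any set of critical points of diameter at most $4\varrho$ is covered by $e^{C_1R_\kappa^2}$ sets of diameter at most $2\varrho$. The whole critical set has diameter at most $4R_\kappa$. After $\lceil\log_2(8R_\kappa)\rceil$ such subdivisions, every piece has diameter less than one. ∎

## V. SHARP THRESHOLD FOR MODE CREATION

### A. Extremal dynamics

We split the state as $(v,z)\in\mathbb R^q\times\mathbb R^d$, with $d=n-q$, and consider
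$$f(v,z)=\Big(g(v),\ \min\{L|z|,r(v)\}\,\frac z{|z|}\Big).\tag{15}$$
The second block saturates $Lz$ at the level $r(v)$. Where this level is lower, the mass is compressed in many directions and the density rises, as in Neal's funnel [14]. This gain can compensate for the rarity of a large $v$. The functions $g$ and $r$ share the Lipschitz budget, and the equality case in the proof of Lemma 1 shows how to divide it.

**Proposition 4 (Prescribed modes).** *For each $\delta\in(0,1)$ there is $L_0>0$ with the following property. Let $L\le L_0$ and let $q$ be an integer with $1\le q<(1-\delta)R^2$. Consider (3) with $x_0=0$ and $f_k=f$, where $f$ is $L$-Lipschitz and $f(0)=0$.*

*(a) For some such $f$, the density of $x_2$ has a critical point of index $q$.*

*(b) There is $s_0\ge((1-\delta)R^2-q)/R$ such that, for any distinct $t_1,\dots,t_N\in\mathbb R^q$ of norm $s_0$, some such $f$ gives $\mathbb Ex_2=0$ and makes every $(t_i,0)$ a mode of the density of $x_2$.*

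*Proof.* **Step 1: reduction to $\mathbb R^q$.** Suppose that $(g,r)$ is $L$-Lipschitz, $g$ is odd, $r>0$ and $\sup r<\sqrt d$.

Then (15) is $L$-Lipschitz. It suffices to bound its derivative almost everywhere, and the bound is clear where $f=(g,Lz)$. Where $r\le L|z|$, the derivative in direction $(\dot v,\dot z)$ is the sum of three orthogonal vectors. Their norms are $|Dg\,\dot v|$, $|\nabla r\cdot\dot v|$ and at most $r|\dot z|/|z|\le L|\dot z|$.

Since $f(0)=0$, we have $x_1=(v,z)\sim\gamma_n$, and $\mathbb Ex_2=0$ by symmetry.

For $\omega$ uniform on the unit sphere of $\mathbb R^m$, let $B_m(s)=\mathbb Ee^{s\omega_1}$ and $A_m=B_m'/B_m$. In terms of modified Bessel functions, $A_m=I_{m/2}/I_{m/2-1}$, and their recurrence reads $1/A_m(s)=m/s+A_{m+2}(s)$. Since $0\le A_{m+2}\le1$,
$$\frac s{m+s}\le A_m(s)\le\frac sm.\tag{16}$$

With $\varrho=\min\{L|z|,r(v)\}$, the density of $x_2$ is
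$$p(t,w)\propto\mathbb E\Big[e^{-|t-g(v)|^2/2}\,e^{-\varrho^2/2}\,e^{-|w|^2/2}B_d(\varrho|w|)\Big].$$
As $\varrho^2<d$, it decreases in $|w|$ by (16). At $w=0$, its $w$-gradient and mixed second derivatives vanish, and $\nabla_w^2p\prec0$. It therefore suffices to study $p(t,0)$, which is proportional to
$$F(t)=\int e^{-|t-g(v)|^2/2}e^{-|v|^2/2}G(r(v))\,dv,\qquad G(r)=\mathbb Ee^{-\min\{L|z|,r\}^2/2}.$$

**Step 2: choice of $g$ and $r$.** Fix $\beta\in(0,1)$ with $\beta^6>1-\delta$. Define
$$b=(1-\sqrt L)L\sqrt d,\qquad a=\beta^2Lb,\qquad \tau=|v|/a,$$
and
$$g(v)=\beta La\,\frac v{|v|}\int_0^{\min\{\tau,1\}}\sqrt{1-\sigma^2}\,d\sigma,\qquad r(v)^2=b^2+\frac{(a^2-|v|^2)_+}\beta.$$
For $\tau<1$, the radial derivatives of $g$ and $r$ have size $\beta L\sqrt{1-\tau^2}$ and at most $\beta L\tau$. For $\tau>1$, both vanish. Tangential derivatives have size at most $\beta L$ and are orthogonal to the radial one. Hence $(g,r)$ is $\beta L$-Lipschitz.

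All limits below are taken as $L\to0$, uniformly in the admissible $n$ and $q$. Since $q/n\le L^6$, the maximum $\bar g=\frac\pi4\beta La$ of $|g|$ satisfies $\bar g\le R$ and $\bar g/R\to\beta^3$. Also, $R>1$ and $a/R\to\infty$.

For small $L$ we have $r\le(1-\sqrt L/2)L\sqrt d$. The Chernoff bound $\mathbb P(|z|\le(1-\sigma)\sqrt d)\le e^{-d\sigma^2}$ then gives
$$1\le G(r(v))\,e^{r(v)^2/2}\le1+e^{L^2d/2-Ld/4}\le2.\tag{17}$$
Furthermore, $e^{-|v|^2/2-r(v)^2/2}\propto e^{-a^2\Psi(\tau)}$, where
$$\Psi(\tau)=\tfrac12(\beta^{-1}-1)(1-\tau^2)_++\tfrac12(\tau^2-1)_+.$$

**Step 3: the radial profile.** We have $F(t)=F_0(|t|)$ with
$$F_0(s)=\int e^{-(s^2+|g|^2)/2}B_q(s|g|)\;e^{-|v|^2/2}G(r(v))\,dv.$$
Let $\mathbb P_s$ be the probability measure proportional to this integrand. For $0\le s\le R$, the factor $e^{-(s^2+|g|^2)/2}B_q(s|g|)$ lies in $[e^{-R^2},1]$.

Given $\sigma\in(0,1)$, choose $\sigma'>0$ with $\Psi(1+\sigma')<\Psi(1-\sigma)$. Compare the regions $\tau<1-\sigma$ and $1\le\tau\le1+\sigma'$. The Jacobian $\tau^{q-1}$ is at most one on the first and at least one on the second, so (17) gives
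$$\mathbb P_s(\tau<1-\sigma)\le\frac2{\sigma'}\exp\Big(R^2-a^2\big[\Psi(1-\sigma)-\Psi(1+\sigma')\big]\Big)\to0.$$
Since $|g|/\bar g$ is a fixed continuous function of $\tau$ that equals one for $\tau\ge1$, it follows that, for small $L$,
$$\mathbb E_s|g|^2\ge(1-\delta)R^2\qquad(0\le s\le R).$$

The origin is critical by symmetry, and
$$\nabla^2\log F(0)=\big(\mathbb E_0|g|^2/q-1\big)\mathrm{Id}\succ0.$$
This proves (a). By (16), for $0<s\le R$,
$$(\log F_0)'(s)=-s+\mathbb E_s\big[|g|A_q(s|g|)\big]\ge s\Big(\frac{(1-\delta)R^2}{q+sR}-1\Big).\tag{18}$$
Thus $F_0$ attains its global maximum at some $s_0\ge((1-\delta)R^2-q)/R$.

**Step 4: making the maxima nondegenerate.** The points $t_i$ are global maxima of $F$. For $\zeta\in C_c^\infty(\{0<|v|<a\})$, put
$$K_\zeta(t)=\int e^{-|t-g(v)|^2/2}\zeta(v)\,dv.$$
Consider the functions $x\mapsto\partial_t^\alpha e^{-|t-x|^2/2}\big|_{t=t_i}$ with $1\le|\alpha|\le2$. Up to a common factor, they are linearly independent polynomials multiplied by the distinct exponentials $e^{t_i\cdot x}$. They are therefore linearly independent on the open set $g(\{0<|v|<a\})$. Hence we can choose $\zeta$ such that
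$$\nabla K_\zeta(t_i)=0,\qquad\nabla^2K_\zeta(t_i)=-\mathrm{Id}\qquad\text{for all }i.$$

The function $G$ is smooth on $(0,\infty)$, with $G'(r)=-re^{-r^2/2}\mathbb P(L|z|>r)<0$. For small $\varepsilon>0$, define $r_\varepsilon$ by
$$G(r_\varepsilon(v))=G(r(v))+\varepsilon\,\zeta(v)e^{|v|^2/2}.$$
As $\varepsilon\to0$, the difference $r_\varepsilon-r$ tends to zero in $C^1$. Since $\beta<1$, the pair $(g,r_\varepsilon)$ meets the conditions of Step 1 for small $\varepsilon$. Its profile is $F+\varepsilon K_\zeta$, which has a mode at every $t_i$. ∎

### B. Resulting characterization

**Theorem 1 (Sharp laws for mode creation).** *There is a universal constant $C$ such that, for every $\epsilon\in(0,1)$, there are $L_0,R_0>0$ for which the following hold for all $n$ and all $L\le L_0$, with $R=\frac\pi4L^3\sqrt n$.*

*(i) If $R\le1-\epsilon$, every density in $\mathcal D(n,L)$ is unimodal. If $R\ge1+\epsilon$, some density in $\mathcal D(n,L)$ has at least two modes.*

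*(ii) $\lfloor(1-\epsilon)R^2\rfloor\le\mathrm{Ind}(n,L)\le(1+\epsilon)R^2$.*

*(iii) If $R\ge R_0$, then*
$$(1-\epsilon)R\le\mathrm{Dist}(n,L)\le(1+\epsilon)R,$$
$$(1-\epsilon)R^2\log R\le\log\mathrm{Num}(n,L)\le CR^2\log R.$$

*All lower bounds are attained at step $k=2$ by time-invariant systems. In particular,*
$$\lim_{n\to\infty}n\,(L_n^*)^6=\frac{16}{\pi^2}.$$

*Proof.* By (4), $R_\kappa=(1-L^2)^{-3/2}R$. The upper bounds in (ii) and (iii) follow from (13), (12) and Proposition 3. If $R\le1-\epsilon$ and $L$ is small, the right-hand side of (13) is below one. Every critical point is then a mode, so the density is unimodal.

For the lower bounds, apply Proposition 4 with $\delta=\epsilon/4$. If $R\ge1+\epsilon$, then $q=1$ is admissible, and part (b) gives modes at $(\pm s_0,0)$. This completes (i). Since $s_0\ge(1-\delta)R-1/R$, it also gives the bound on $\mathrm{Dist}$ for large $R$.

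For (ii), use part (a) with $q=\lfloor(1-\epsilon)R^2\rfloor$ whenever this integer is positive.

For $\mathrm{Num}$, take $q=\lfloor(1-2\delta)R^2\rfloor$, so that $s_0\ge\delta R$. By comparison of volumes, a ball of radius $s_0$ in $\mathbb R^{q-1}$ contains at least $s_0^{q-1}$ points with mutual distances at least one. Lifting them to a hemisphere of radius $s_0$ does not decrease distances. Part (b) therefore gives
$$\log\mathrm{Num}(n,L)\ge(q-1)\log(\delta R),$$
which is at least $(1-\epsilon)R^2\log R$ for large $R$.

Finally, $\mathcal D(n,L)$ increases with $L$, and the values of $L$ for which $R=1\pm\epsilon$ tend to zero as $n\to\infty$. The limit thus follows from (i). ∎

**Corollary 1 (Unimodality along the heat flow).** *Let $t_n$ be the infimum of those $t$ such that $\mu*\mathcal N(0,t'\,\mathrm{Id})$ is unimodal for all $t'\ge t$ and all $\mu$ on $\mathbb R^n$ satisfying $\mathrm{LSI}(1)$. Then $t_n\le3n^{1/3}$ for every $n$, and*
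$$t_n=(1+o(1))\,(\pi^2n/16)^{1/3}.$$

*Proof.* Rescaling gives the setting of Section IV with $\kappa=1/t'$. If $\kappa\le\frac13n^{-1/3}$, the left-hand side of (7) is at most $\sqrt3/2$. The asymptotic upper bound follows from (13). For the lower bound, the multimodal example in Theorem 1(i) is $(f_\#\gamma_n)*\gamma_n$, and $f_\#\gamma_n$ satisfies $\mathrm{LSI}(L^2)$. ∎

**Remark 2.** The modes created in Step 4 may be shallow, but exponentially many pronounced peaks also occur. Take $q=1$ and small $L$, in the smallest dimension $n_0$ for which $R\ge1+\epsilon$. By (18), the maximum of the density exceeds all its values on the hyperplane $t=0$ by a factor $c(\epsilon)>1$. As in [4], we now take products, which preserve the Lipschitz constant. In dimension $n$, this gives $2^{\lfloor n/n_0\rfloor}$ global maxima such that the density drops by this factor along every path between two of them.

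## VI. CONSEQUENCES FOR MIXTURE PROPAGATION

### A. Numerical values and finite mixtures

Substituting (4) into (7) certifies unimodality at all horizons in the following cases.

| Dimension $n$ | $\le3$ | $\le12$ | $\le100$ | any |
|---|---|---|---|---|
| Sufficient bound on $L$ | $0.48$ | $0.43$ | $0.35$ | $\frac12n^{-1/6}$ |

These values describe strongly contractive loops, such as deadbeat designs with a small nonlinear residual. They do not cover the benchmarks of [1].

For Gaussian noise, the scheme of [1] replaces $\mu$ by a discrete measure $\hat\mu$. Since $\phi$ and its derivatives are Lipschitz, $\hat\mu*\phi\to p$ uniformly with two derivatives as $W_2(\hat\mu,\mu)\to0$. All modes prescribed in Proposition 4 therefore persist in sufficiently accurate mixtures. Below the threshold, a sufficiently accurate mixture has exactly one critical point in any fixed compact neighborhood of the true mode.

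### B. Multimodal disturbances

The same scaling suffices when the disturbance itself has several modes.

**Corollary 2 (Preservation of the number of modes).** *Let $\rho$ be a finitely supported probability measure on $\mathbb R^q$ such that the density of $\rho*\gamma_q$ has only nondegenerate critical points. In Assumption 1, replace the noise law by $(\rho*\gamma_q)\otimes\gamma_{n-q}$. There is $c(\rho)>0$ such that, if $n\ge q$ and $nL^6\le c(\rho)$, every $x_k$ with $k\ge1$ has exactly as many modes as the noise.*

*Proof.* Gaussian convolutions of compactly supported measures satisfy an LSI [7]. By the product rule, (4) therefore holds with an extra factor depending only on $\rho$.

Write $\rho=\sum_lw_l\delta_{m_l}$ with $|m_l|\le B$, and view the $m_l$ as points of $\mathbb R^n$. After centering $\mu$, the state density is $\tilde p(y)=\sum_lw_l\,p(y-m_l)$. By (10) with $j=1$, both $|T(y)|$ and $\|DT(y)\|_{\rm op}^{1/2}$ are at most $\delta(1+|y|)$, where $\delta\to0$ as $c(\rho)\to0$.

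The gradient of $\log\tilde p$ is a convex combination of the vectors $T(y-m_l)+m_l-y$. For small $\delta$, all critical points thus lie in the ball $|y|\le B+1$.

Write $p\propto\phi\,e^V$ with $V(0)=0$ and $\nabla V=T$, and let $p_\eta$ be the noise density. Then
$$\frac{\tilde p(y)}{p_\eta(y)}\propto\sum_l\frac{w_l\phi(y-m_l)}{p_\eta(y)}\,e^{V(y-m_l)}.$$
The weights sum to one, and their first two derivatives are bounded in terms of $B$. Hence the gradient and Hessian of $\log\tilde p-\log p_\eta$ have norm $O_\rho(\delta)$ on that ball.

The function $\log p_\eta$ is a fixed function on $\mathbb R^q$, with finitely many critical points, minus half the squared norm of the other coordinates. Its Hessian is Lipschitz and is invertible at these points. Its gradient is bounded away from zero outside small balls around them. All these bounds are independent of $n$. For small $\delta$, the inverse function theorem therefore gives exactly one critical point of $\tilde p$ in each small ball, with unchanged index, and there are no others. ∎

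## VII. CONCLUSION AND FUTURE WORK

We determined when Lipschitz dynamics driven by Gaussian noise can create modes in high dimension. The transition occurs at $nL^6=16/\pi^2$, uniformly in the horizon. For small $L$, the same parameter controls how far the modes can move and how many can be separated. In particular, no fixed contraction rate $L>0$ guarantees unimodality in all dimensions.

The exact value of $L_n^*$ in small dimensions and the leading constant of $\log\mathrm{Num}(n,L)$ remain open. It would also be useful to know how the threshold changes when the dynamics are a stable linear map plus a small Lipschitz term.
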